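# How Asymptotically Weak Nondegeneracy Fails: Exponents of the Smoothing Method for MPCCs under Linear Independence and Strong Second-Order Sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing continuation method for a mathematical program with complementarity constraints (MPCC) imposes $G_iH_i=\epsilon^2$ on each complementary pair. Its analysis commonly assumes asymptotically weak nondegeneracy, which says that both members of every degenerate pair have order $\epsilon$. We ask which other orders can occur. Suppose that the data are $C^3$ and that the limit is a B-stationary point satisfying the MPCC-LICQ and a strong second-order sufficient condition. If the multipliers of the smoothed constraints are bounded below, as they are for minimizers over a fixed neighborhood, then the iterates split into finitely many subsequences, each with a finite expansion in $\epsilon^{2/3},\epsilon^{8/9},\epsilon^{26/27},\dots$ up to an error $O(\epsilon)$. The larger member of a degenerate pair then has order $\epsilon^{1-3^{-j}}$ or $\epsilon$, and all these orders occur. Without the multiplier bound, its exponent lies in $\{2/3\}\cup[8/9,1]$, and every rational number in this set is attained by local minimizers. Under the multiplier bound, we also find the critical exponent of the identification function of Lin and Fukushima.

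**Key Words.** mathematical program with complementarity constraints, smoothing method, asymptotically weak nondegeneracy, asymptotic expansion, identification function.

## 1 Introduction

Optimization over the solutions of an equilibrium model often leads to the mathematical program with complementarity constraints (MPCC)

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\ h(z)=0,\\
& G(z)\ge 0,\ H(z)\ge 0,\ G(z)^TH(z)=0.
\end{aligned}\tag{P}
$$

Here $z\in\Re^n$, the maps $G$ and $H$ have $m$ components, and all functions are assumed three times continuously differentiable. The smoothing continuation method of Fukushima and Pang [4] computes stationary points of

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\ h(z)=0,\\
& G_i(z)>0,\ H_i(z)>0,\ G_i(z)H_i(z)=\epsilon^2,\quad i=1,\dots,m,
\end{aligned}\tag{$P_\epsilon$}
$$

and lets $\epsilon$ tend to zero. To obtain a B-stationary limit, they assume asymptotically weak nondegeneracy: whenever $G_i$ and $H_i$ both tend to zero, they do so at the same speed. Lin and Fukushima [8] use this assumption to construct identification functions for a hybrid algorithm, and they ask for functions that work under weaker conditions.

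Earlier quantitative results on $(P_\epsilon)$ bound the distance to the limit. Ralph and Wright [10] proved the bound $O(\epsilon^{1/2})$ for minimizers over a fixed neighborhood, under the MPCC-LICQ and second-order sufficiency. Bouza and Still [1] obtained $O(\epsilon)$ under assumptions that include strict complementarity of the multipliers. Lämmel and Shikhman [7] traced stationary points and their indices near nondegenerate C-stationary points. The order $\epsilon^{2/3}$ is familiar from the problem of minimizing $x+\frac12y^2$ on $xy=\epsilon^2$. Fractional powers also arise in barrier trajectories [6] and in interior paths of linear complementarity problems [12]. To our knowledge, the possible orders of the individual pairs in $(P_\epsilon)$ have not been studied.

The purpose of this paper is to determine these orders. We say that a degenerate pair has exponent $a$ if $\max\{G_i,H_i\}=\epsilon^{a+o(1)}$. At a B-stationary limit satisfying the MPCC-LICQ and a strong second-order sufficient condition, we prove the following.

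* If the multipliers of the constraints $G_iH_i=\epsilon^2$ are bounded below, the possible exponents are exactly
$$
\frac23,\quad \frac89,\quad \frac{26}{27},\quad\dots,\quad 1-3^{-j},\quad\dots\qquad\text{and}\qquad 1 .
$$
Once it is known which member of each pair is larger, at most $m$ strongly convex programs give all terms of the iterates above order $\epsilon$.
* For arbitrary stationary points, the exponents lie in $\{2/3\}\cup[8/9,1]$. Every rational number in this set is attained by local minimizers of $(P_\epsilon)$ for some strongly convex quadratic objective.

The powers of three come from a cascade. A multiplier of size $r$ on one member of a pair displaces the other member by $(\epsilon^2r)^{1/3}$, and this displacement can act as a multiplier for the next pair. The main task is to decide whether cancellations can produce further exponents. They cannot when the multipliers are bounded below, and in general they can.

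Section 2 collects definitions. Section 3 proves the expansion and the gap between $2/3$ and $8/9$. Section 4 discusses active set identification and other consequences, and Section 5 constructs problems that attain the exponents. We write $t^+=\max\{t,0\}$ and $\mathcal I_F(z)=\{i\mid F_i(z)=0\}$. For positive sequences, $s\sim t$ means $s/t\to1$, and $s\asymp t$ means that $s/t$ and $t/s$ are bounded.

## 2 Preliminaries

Fix a feasible point $z^*$ of (P), and let

$$
\alpha=\{i\mid G_i(z^*)>0\},\qquad \beta=\mathcal I_G(z^*)\cap\mathcal I_H(z^*),\qquad \gamma=\{i\mid H_i(z^*)>0\}.
$$

The indices in $\beta$ are called degenerate. We abbreviate $\mathcal I_g(z^*)$ to $\mathcal I_g$.

**Definition 2.1** The *MPCC-LICQ* holds at $z^*$ if the gradients at $z^*$ of $g_l$ $(l\in\mathcal I_g)$, of all components of $h$, of $G_i$ $(i\in\beta\cup\gamma)$, and of $H_i$ $(i\in\alpha\cup\beta)$ are linearly independent.

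**Definition 2.2** The point $z^*$ is *B-stationary* if $\nabla f(z^*)^Td\ge0$ for every $d$ in the tangent cone of the feasible set of (P) at $z^*$.

Under the MPCC-LICQ, B-stationarity is equivalent to the following property [11]. There are unique multipliers, vanishing on inactive constraints, such that

$$
L=f+\lambda_g^Tg+\lambda_h^Th-\lambda_G^TG-\lambda_H^TH
$$

satisfies $\nabla L(z^*)=0$, and such that $\lambda_g\ge0$ and $\lambda_{G,i},\lambda_{H,i}\ge0$ for $i\in\beta$.

**Definition 2.3** At such a point, the *strong second-order sufficient condition* (SSOSC) holds if $d^T\nabla^2L(z^*)d>0$ for every $d\ne0$ satisfying, with gradients taken at $z^*$,

$$
\begin{aligned}
&\nabla h^Td=0; \qquad \nabla g_l^Td=0\ \text{ if }\lambda_{g,l}>0;\\
&\nabla G_i^Td=0\ \text{ if } i\in\gamma\text{ or }\lambda_{G,i}>0;\qquad \nabla H_i^Td=0\ \text{ if } i\in\alpha\text{ or }\lambda_{H,i}>0;\\
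&(\nabla G_i^Td)(\nabla H_i^Td)=0\ \text{ if } i\in\beta .
\end{aligned}
$$

The weaker *SOSC* requires the inequality only for those $d$ that also satisfy $\nabla g_l^Td\le0$ for $l\in\mathcal I_g$ and $\nabla G_i^Td\ge0$, $\nabla H_i^Td\ge0$ for $i\in\beta$.

Neither condition involves strict complementarity. Both hold when $f$ is strongly convex and $g,h,G,H$ are affine.

**Definition 2.4** A feasible point $z$ of $(P_\epsilon)$ is *stationary* if there are $\mu_g\ge0$, $\mu_h$ and $\nu$ with $\mu_g^Tg(z)=0$ and

$$
\nabla f(z)+\nabla g(z)\mu_g+\nabla h(z)\mu_h=\sum_{i=1}^m\nu_i\nabla(G_iH_i)(z).
$$

A *smoothing sequence* is a sequence $z^k\to z^*$ in which $z^k$ is stationary for $(P_{\epsilon_k})$ and $0<\epsilon_k\to0$.

In [4, 8], the constraints on the $i$th pair are written as $G_i+H_i-(G_i^2+H_i^2+2\epsilon^2)^{1/2}=0$. At a feasible point this function has gradient $\nabla(G_iH_i)/(G_i+H_i)$, so the stationary points are the same.

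**Definition 2.5** Let $S_i=\max\{G_i,H_i\}$. An index $i\in\beta$ has *exponent* $a$ along a smoothing sequence if $\log S_i(z^k)/\log\epsilon_k\to a$. The sequence is *asymptotically weakly nondegenerate* if $S_i(z^k)\asymp\epsilon_k$ for every $i\in\beta$.

The last condition is equivalent to $G_i(z^k)\asymp H_i(z^k)$ for $i\in\beta$, which under the MPCC-LICQ is the condition of [4, 8]. Note that $S_i(z^k)\ge\epsilon_k$ always holds.

## 3 Scales of Smoothing Sequences

We use two assumptions.

**A1:** The point $z^*$ is B-stationary, and the MPCC-LICQ and the SSOSC hold at $z^*$.

**A2:** For each $i\in\beta$, the multipliers $\nu_i^k$ of Definition 2.4 are bounded below.

In proofs we omit the index $k$ and discard finitely many terms when necessary. Put

$$
r_j=\epsilon^{1-3^{-j}},\qquad j=0,1,2,\dots.
$$

Then $r_0=1$, $r_{j+1}=o(r_j)$, $\epsilon=o(r_j)$, and

$$
r_{j+1}^3=\epsilon^2r_j,\qquad \frac{r_{j+1}^2}{r_j}=\epsilon^{1+3^{-j-1}}=o(\epsilon). \tag{3.1}
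$$

The first relation generates the cascade. The second will show that nonlinear interactions between its levels are negligible.

### 3.1 Local form of the smoothing method

Suppose that $z^*$ is B-stationary and satisfies the MPCC-LICQ. Set

$$
x=(G_i)_{i\in\beta},\qquad y=(H_i)_{i\in\beta},\qquad w_l=-g_l\ \ (l\in\mathcal I_g),\qquad c=\big(h,(G_iH_i)_{i\notin\beta}\big).
$$

These functions vanish at $z^*$ and have independent gradients there. Appending suitable affine functions to $w$, which we call its free components, gives a local $C^3$ diffeomorphism $\Theta:z\mapsto(x,y,w,c)$ with $\Theta(z^*)=0$. Let $F=f\circ\Theta^{-1}$, and denote partial derivatives by subscripts. Then

$$
F_{x_i}(0)=\lambda_{G,i},\qquad F_{y_i}(0)=\lambda_{H,i},\qquad F_{w_l}(0)=\lambda_{g,l}\quad(l\in\mathcal I_g),
$$

and $F_{w_l}(0)=0$ for free $l$.

On $\{c=0\}$, the functions $F$ and $L\circ\Theta^{-1}$ differ by a linear function. Since $\nabla L(z^*)=0$, the SSOSC says that $d^T\nabla^2F(0)d>0$ for every $d\neq0$ such that

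$$
d_c=0,\qquad d_{x_i}d_{y_i}=0\ \ (i\in\beta),\qquad d_e=0\ \text{ for every coordinate $e$ with }F_e(0)\ne0. \tag{3.2}
$$

For the SOSC one adds $d_x\ge0$, $d_y\ge0$, and $d_{w_l}\ge0$ for $l\in\mathcal I_g$.

Along a smoothing sequence we have $c=O(\epsilon^2)$, $x_iy_i=\epsilon^2$, and

$$
F_{x_i}=\nu_iy_i,\qquad F_{y_i}=\nu_ix_i\qquad(i\in\beta), \tag{3.3}
$$

$$
w_l\ge0,\quad F_{w_l}\ge0,\quad w_lF_{w_l}=0\quad(l\in\mathcal I_g),\qquad F_{w_l}=0\quad(l\text{ free}). \tag{3.4}
$$

In particular,

$$
y_i^2F_{y_i}=\epsilon^2F_{x_i},\qquad x_i^2F_{x_i}=\epsilon^2F_{y_i}. \tag{3.5}
$$

We first show that A2 covers the minimizers considered in [10].

**Lemma 3.1** *Let A1 hold, and let $\{z^k\}$ be a smoothing sequence. If each $z^k$ minimizes $f$ over the feasible points of $(P_{\epsilon_k})$ in a fixed neighborhood of $z^*$, then A2 holds.*

*Proof:* Let $C$ bound $\|\nabla^2F\|$ near the origin. Fix $i\in\beta$, assume by symmetry that $x_i\le y_i$, and put $t=2y_i-x_i>0$. Replace $(x_i,y_i)$ by

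$$
(2y_i,\ x_i/2)=(x_i+t,\ y_i-t/2).
$$

The new point is feasible and, for large $k$, lies in the neighborhood. Minimality, Taylor's formula and (3.3) give

$$
0\le \nu_i\Big(y_it-\frac{x_it}{2}\Big)+\frac{5C}{8}t^2=\Big(\frac{\nu_i}{2}+\frac{5C}{8}\Big)t^2 .
$$

Hence $\nu_i\ge-5C/4$. $\square$

Such sequences exist under A1. Indeed, $z^*$ is then a strict local minimizer of (P) [11], and the coordinates show that $(P_\epsilon)$ has feasible points tending to $z^*$. Its minimizers over a small closed ball therefore converge to $z^*$. They are stationary because the active constraints of $(P_\epsilon)$ have independent gradients near $z^*$.

We also need an a priori estimate.

**Lemma 3.2** *Let $z^*$ be B-stationary and satisfy the MPCC-LICQ and the SOSC. Then every smoothing sequence satisfies $\|z^k-z^*\|=O(\epsilon_k^{2/3})$.*

*Proof:* Put $\zeta=\Theta(z)$ and $t=\|\zeta\|$. If the claim fails, then along a subsequence $\epsilon^2=o(t^3)$ and $\zeta/t\to d\ne0$. The vector $d$ satisfies $d_c=0$, $d_{x_i}d_{y_i}=0$, and the sign conditions of the SOSC.

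Let $e$ be a coordinate with $d_e\ne0$. If it belongs to $w$, then $F_e(\zeta)=0$ by (3.4). If it belongs to $x$ or $y$, then $F_e(\zeta)=O(\epsilon^2/t^2)=o(t)$ by (3.5). Since

$$
F_e(\zeta)=F_e(0)+t\,(\nabla^2F(0)d)_e+o(t),
$$

we get $F_e(0)=0$ and $(\nabla^2F(0)d)_e=0$. Thus $d$ satisfies (3.2) and $d^T\nabla^2F(0)d=0$, contradicting the SOSC. $\square$

From now on in this section, assume A1. We say that a smoothing sequence *follows the branch* $\mathcal P\subseteq\beta$ if

$$
\mathcal P=\{i\in\beta\mid G_i(z^k)\le H_i(z^k)\}\quad\text{for all }k.
$$

Apart from finitely many terms, every smoothing sequence splits into at most $2^{|\beta|}$ such subsequences. Given a branch, we interchange $G_i$ and $H_i$ for $i\in\beta\setminus\mathcal P$, so that

$$
x_i\le\epsilon\le y_i=S_i\qquad(i\in\beta).
$$

Let $u$ consist of those coordinates of $(y,w)$ in which $\nabla F(0)$ vanishes. A component of $u$ taken from $y$ is called a *pair component*. Let $I$ index the components of $u$ that are not free. By (3.2),

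$$
Q=\nabla^2_{uu}F(0)
$$

is positive definite. Define a vector $\lambda\ge0$ and a square matrix $B$ as follows. For a pair component $u_i=y_i$, let $\lambda_i=F_{x_i}(0)$, and let the $i$th row of $B$ be $\nabla_uF_{x_i}(0)^T$. For every other component, let $\lambda_i$ and the $i$th row be zero.

All coordinates outside $u$ are $O(\epsilon)$. This is clear for $x$ and $c$. If $F_{w_l}(0)>0$, then $w_l=0$ by (3.4), and if $F_{y_i}(0)>0$, then $y_i=O(\epsilon)$ by (3.5). By Lemma 3.2, quadratic Taylor remainders are $O(\epsilon^{4/3})$. Hence

$$
\nabla_uF=Qu+O(\epsilon),\qquad F_{x_i}=(\lambda+Bu)_i+O(\epsilon),\qquad z=z^*+Zu+O(\epsilon). \tag{3.6}
$$

The middle relation refers to pair components, and $Z$ consists of the columns of the Jacobian of $\Theta^{-1}$ at $0$ that belong to $u$.

### 3.2 Expansion when the multipliers are bounded below

We call a sequence of vectors $u$, indexed like $\epsilon$, *balanced* if there is a sequence $\phi$ such that

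$$
\begin{aligned}
&\phi=Qu+O(\epsilon),\qquad \phi_i=0\quad(i\notin I),\\
&u_i\ge0,\quad \phi_i\ge0,\quad u_i^2\phi_i=\epsilon^2(\lambda+Bu)_i^++O(\epsilon^3)\quad(i\in I).
\end{aligned}\tag{3.7}
$$

Although $B$ is arbitrary, this system determines $u$ up to $O(\epsilon)$.

**Lemma 3.3** *If $u$ and $u'$ are balanced, then $u-u'=O(\epsilon)$.*

*Proof:* Put $\Delta=\|u-u'\|+\epsilon$, so that $\phi-\phi'=O(\Delta)$. Consider an index with $(u_i-u_i')(\phi_i-\phi_i')>0$. Then $i\in I$, and by symmetry we may assume $u_i>u_i'\ge0$ and $\phi_i>\phi_i'\ge0$. Since $u_i^2\ge (u_i')^2+(u_i-u_i')^2$,

$$
(u_i-u_i')^2(\phi_i-\phi_i')\le u_i^2\phi_i-(u_i')^2\phi_i'=O(\epsilon^2\Delta).
$$

Multiplying by $\phi_i-\phi_i'$ and taking square roots gives $(u_i-u_i')(\phi_i-\phi_i')=O(\epsilon\Delta)$. All other indices contribute nonpositive terms to $(u-u')^T(\phi-\phi')$. Therefore, for some constant $C$,

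$$
(u-u')^TQ(u-u')=(u-u')^T(\phi-\phi')+O(\epsilon\Delta)\le C\epsilon\big(\|u-u'\|+\epsilon\big).
$$

The claim follows because $Q$ is positive definite. $\square$

The next procedure constructs a solution of (3.7) to the required accuracy, one scale at a time. Its input is $(Q,B,\lambda,I)$, which does not depend on $\epsilon$. It partitions $I$ into undecided indices $\mathcal U$, released indices $\mathcal R$, and indices $\mathcal N$ held at zero.

**Procedure L:**

**Step 0:** Set $\mathcal U:=I$, $\mathcal R:=\mathcal N:=\emptyset$, $p^0:=\lambda$, and $j:=1$.

**Step 1:** For $i\in\mathcal U$, set
$$
b_i^j:=\begin{cases}(p_i^{j-1})^+&\text{if }p_i^s=0\text{ for all }0\le s<j-1,\\ 0&\text{otherwise.}\end{cases}
$$
If none of these numbers is positive, set $K:=j-1$ and stop.

**Step 2:** Let $v^j$ solve
$$
\begin{aligned}
\min\quad&\frac12v^TQv+\frac12\sum_{i\in\mathcal R}D_iv_i^2+\sum_{i\in\mathcal U}\frac{b_i^j}{v_i}\\
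\text{s.t.}\quad& v_i\ge0\ \ (i\in\mathcal U),\qquad v_i=0\ \ (i\in\mathcal N),
\end{aligned}\tag{3.8}
$$
where terms with zero numerator are omitted and $b/0=+\infty$ for $b>0$.

**Step 3:** Move every $i\in\mathcal U$ with $v_i^j>0$ to $\mathcal R$, and set $D_i:=2b_i^j/(v_i^j)^3$. Move every $i\in\mathcal U$ with $v_i^j=0<(Qv^j)_i$ to $\mathcal N$.

**Step 4:** Set $p^j:=Bv^j$ and $j:=j+1$. Go to Step 1.

Problem (3.8) is strongly convex. With the sets as they stand in Step 2, its unique solution satisfies

$$
\begin{aligned}
&v_i^j\ge0,\quad (Qv^j)_i\ge0,\quad (v_i^j)^2(Qv^j)_i=b_i^j &&(i\in\mathcal U),\\
&(Qv^j)_i=-D_iv_i^j &&(i\in\mathcal R),\\
&(Qv^j)_i=0 &&(i\notin I).
\end{aligned}\tag{3.9}
$$

Only pair components can have $b_i^j>0$, and such a component is released in pass $j$. Every completed pass therefore releases a pair component, and $K\le|\beta|$.

Define the *level* $\ell(i)$ of $i\in\beta$ to be $j$ if $y_i$ is a component of $u$ released in pass $j$. Otherwise put $\ell(i)=\infty$.

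**Theorem 3.1** *Let $\{z^k\}$ be a smoothing sequence that follows a branch, and suppose that A1 and A2 hold. Let $K\le|\beta|$ and $v^1,\dots,v^K$ be the output of Procedure L for this branch. Then*

$$
z^k=z^*+\sum_{j=1}^K\epsilon_k^{\,1-3^{-j}}\,Zv^j+O(\epsilon_k). \tag{3.10}
$$

*Moreover, for $i\in\beta$,*

$$
S_i(z^k)\sim v_i^j\,\epsilon_k^{\,1-3^{-j}}\quad\text{if }\ell(i)=j<\infty,\qquad\quad S_i(z^k)\asymp\epsilon_k\quad\text{if }\ell(i)=\infty, \tag{3.11}
$$

*and each of $1,\dots,K$ is the level of some index in $\beta$.*

*Proof:* We first check that the vector $u$ of the smoothing sequence is balanced. For a pair component, (3.3), A2 and $x_i\le\epsilon$ give $F_{y_i}\ge-C\epsilon$. Thus $\phi_i:=F_{y_i}^+$ equals $F_{y_i}+O(\epsilon)$, and (3.5) gives $u_i^2\phi_i=\epsilon^2F_{x_i}^+$. For the other components take $\phi_i:=F_{u_i}$. Then (3.7) follows from (3.4) and (3.6).

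Next put

$$
\bar u=\sum_{j=1}^Kr_jv^j,\qquad \bar\phi=Q\bar u,\qquad \bar p=\lambda+B\bar u=\sum_{j=0}^Kr_jp^j .
$$

For $i\notin I$ we have $\bar\phi_i=0$, and we set $u_i'=\bar u_i$, $\phi_i'=0$. For each $i\in I$ we shall find $u_i'\ge0$ and $\phi_i'\ge0$ with

$$
u_i'=\bar u_i+O(\epsilon),\qquad \phi_i'=\bar\phi_i+O(\epsilon),\qquad (u_i')^2\phi_i'=\epsilon^2\bar p_i^+. \tag{3.12}
$$

By (3.9), $v_i^j=(Qv^j)_i=0$ for every pass $j$ after which $i$ is still undecided. Furthermore, if $i$ is undecided at the start of pass $s\le K$, then

$$
\bar p_i^+=r_{s-1}b_i^s+O(r_s). \tag{3.13}
$$

This is immediate if $p_i^j=0$ for all $j<s-1$. Otherwise the first nonzero $p_i^j$ is negative, since a positive one would have released $i$ in pass $j+1<s$. In that case $\bar p_i<0$ for small $\epsilon$ and $b_i^s=0$, so (3.13) holds again.

**Case I:** $i$ never leaves $\mathcal U$. Then $\bar u_i=\bar\phi_i=0$. Since $b_i^1=\dots=b_i^{K+1}=0$, the first nonzero number among $p_i^0,\dots,p_i^K$, if there is one, is negative. Hence $\bar p_i^+=0$, and we take $u_i'=\phi_i'=0$.

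**Case II:** $i$ moves to $\mathcal N$ in pass $s$. Then $\bar u_i=0$, $b_i^s=0$, and $\bar\phi_i\sim r_s(Qv^s)_i>0$. Take

$$
\phi_i'=\bar\phi_i,\qquad u_i'=\epsilon\,(\bar p_i^+/\bar\phi_i)^{1/2}.
$$

By (3.13), $u_i'=O(\epsilon)$.

**Case III:** $i$ moves to $\mathcal R$ in pass $s$. Write $v=v_i^s>0$, $b=b_i^s$, and $\delta=\sum_{j>s}r_jv_i^j=O(r_{s+1})$. By (3.9),

$$
\bar u_i=r_sv+\delta,\qquad \bar\phi_i=r_s\frac{b}{v^2}-\frac{2b}{v^3}\,\delta .
$$

Take $u_i'=\bar u_i>0$ and $\phi_i'=\epsilon^2\bar p_i^+/\bar u_i^2$. From (3.13) and (3.1),

$$
\phi_i'=\frac{r_s^3b+O(\epsilon^2r_s)}{(r_sv+\delta)^2}
=r_s\frac b{v^2}-\frac{2b}{v^3}\,\delta+O\Big(\frac{r_{s+1}^2}{r_s}+\frac{\epsilon^2}{r_s}\Big)=\bar\phi_i+o(\epsilon).
$$

Thus (3.12) holds in all cases, and $u'$ is balanced. Lemma 3.3 gives $u=\bar u+O(\epsilon)$, and (3.10) follows from (3.6).

If $\ell(i)=j<\infty$, then $S_i=u_i\sim r_jv_i^j$. If $\ell(i)=\infty$, then either $\bar u_i=0$ or $y_i$ lies outside $u$. In both cases $\epsilon\le S_i=O(\epsilon)$. The last assertion was noted after (3.9). $\square$

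**Remark 3.1** The coefficients in (3.10) depend on the branch but not on the sequence. Two smoothing sequences that satisfy the assumptions of the theorem, use the same $\epsilon_k$, and follow the same branch are therefore within $O(\epsilon_k)$ of each other.

### 3.3 Arbitrary stationary points

Without A2, one term of the expansion survives, and its remainder is still of the second scale.

**Theorem 3.2** *Let A1 hold. Apart from finitely many terms, every smoothing sequence splits into finitely many subsequences, on each of which*

$$
z^k=z^*+\epsilon_k^{2/3}d+O(\epsilon_k^{8/9})
$$

*for some vector $d$. Every exponent of an index in $\beta$ belongs to $\{2/3\}\cup[8/9,1]$.*

*Proof:* Split the sequence according to the branch and to the set of pair components with $u_i\le r_2$. Delete these components from $u$, together with the corresponding parts of $Q,B,\lambda,I,Z$. Then $Q$ remains positive definite, and (3.6) holds with $O(r_2)$ in place of $O(\epsilon)$.

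A remaining pair component satisfies $u_i>r_2$. Hence (3.5), Lemma 3.2 and $\epsilon^2r_1=r_2^3$ give

$$
F_{y_i}=\frac{\epsilon^2(\lambda_i+O(r_1))}{u_i^2}=\frac{\epsilon^2\lambda_i}{u_i^2}+O(r_2). \tag{3.14}
$$

With the conventions of (3.8), let

$$
\Psi_\epsilon(v)=\frac12v^TQv+\epsilon^2\sum_{i\in I}\frac{\lambda_i}{v_i}\quad\text{if }v_i\ge0\text{ for all }i\in I,
$$

and let $\Psi_\epsilon(v)=+\infty$ otherwise. Because $\lambda\ge0$, this function is strongly convex with a modulus independent of $\epsilon$. Since $\Psi_\epsilon(r_1v)=r_1^2\Psi_1(v)$, its minimizer is $r_1\bar v$, where $\bar v$ minimizes $\Psi_1$.

By (3.4), (3.6) and (3.14), $\Psi_\epsilon$ has a subgradient of norm $O(r_2)$ at $u$. Therefore $u=r_1\bar v+O(r_2)$, and we take $d=Z\bar v$. For each $i\in\beta$ it follows that either $S_i\asymp r_1$ or $\epsilon\le S_i=O(r_2)$. $\square$

Combining these theorems with the constructions of Section 5, we obtain the classification.

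**Theorem 3.3** *Consider all problems (P) with $C^3$ data and all points $z^*$ satisfying A1.*

*(i) The exponents that occur along smoothing sequences satisfying A2 are exactly $1$ and the numbers $1-3^{-j}$, $j\ge1$. Each is attained by global minimizers of $(P_\epsilon)$.*

*(ii) The rational exponents that occur along arbitrary smoothing sequences are exactly the rational numbers in $\{2/3\}\cup[8/9,1]$. Each is attained by local minimizers of $(P_\epsilon)$.*

*In both parts the attaining problems can be chosen with a strongly convex quadratic objective, linear $G$ and $H$, and no other constraints.*

*Proof:* The restrictions follow from Theorems 3.1 and 3.2. Exponent $1$ is attained by minimizing $x+y+x^2+y^2$ with the single pair $(x,y)$, since the solution of $(P_\epsilon)$ is then $x=y=\epsilon$. The other values are attained in Theorems 5.1 and 5.2. $\square$

## 4 Further Discussions

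### 4.1 The critical exponent for identification

Lin and Fukushima [8] use the identification function

$$
\rho(z)=\tau\|\min(G(z),H(z))\|^\sigma,\qquad \tau>0,\quad 0<\sigma<1 .
$$

They declare $G_i$ or $H_i$ active when its value at $z^k$ is at most $\rho(z^k)$. Under asymptotically weak nondegeneracy, every such $\sigma$ eventually gives the correct sets $\alpha,\beta,\gamma$. Otherwise the choice of $\sigma$ matters.

**Theorem 4.1** *(i) Let $z^*$ be B-stationary and satisfy the MPCC-LICQ and the SOSC. If $\sigma<1/2$, then along every smoothing sequence the rule gives $\alpha,\beta,\gamma$ for all large $k$.*

*(ii) In the setting of Theorem 3.1, suppose that $K\ge1$. Let $\bar\ell=\max_{i\in\beta}\ell(i)$ and, with $3^{-\infty}=0$,*

$$
\sigma^*=\frac{2}{3+3^{1-\bar\ell}}\ \in\ \Big\{\frac12,\ \frac35,\ \frac9{14},\ \dots\Big\}\cup\Big\{\frac23\Big\}.
$$

*If $\sigma<\sigma^*$, the rule is correct for all large $k$. If $\sigma>\sigma^*$, it misclassifies every index of level one for all large $k$.*

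*Proof:* We have $\rho\to0$ and, eventually, $\rho\ge\|\min(G,H)\|$. Indices outside $\beta$ are therefore classified correctly. An index $i\in\beta$ is classified correctly exactly when $S_i\le\rho$.

In (i), Lemma 3.2 gives $S_i=O(\epsilon^{2/3})$, so $S_i^2=O(\epsilon^2/S_i)=O(\min\{G_i,H_i\})$. Thus $S_i=o(\rho)$ when $\sigma<1/2$.

In (ii), $\min\{G_i,H_i\}=O(\epsilon^2)$ for $i\notin\beta$. Together with (3.11), this gives $\rho\asymp\epsilon^{\sigma(1+3^{-\bar\ell})}$. Among the degenerate indices, those of level one have $S_i\asymp\epsilon^{2/3}$ and the others have $S_i=o(\epsilon^{2/3})$. Comparing exponents proves the claim. $\square$

The experiments in [8] use $\sigma=1/2$ and $\sigma=4/5$. The first is the smallest critical value, and the second exceeds all of them.

Thresholding by a power of a residual goes back to Facchinei, Fischer and Kanzow [2]. Izmailov and Solodov [5] identify active sets of MPCCs under second-order conditions by using multiplier estimates. Nurkanović and Leyffer [9] select active sets by solving linear programs with complementarity constraints. Theorem 4.1 concerns the purely primal rule of [8]. Its part (i) exchanges asymptotically weak nondegeneracy for second-order sufficiency, and neither assumption implies the other.

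### 4.2 When asymptotically weak nondegeneracy holds

Under A1 and A2, a smoothing sequence is asymptotically weakly nondegenerate if and only if no $i\in\beta$ has exactly one of $\lambda_{G,i},\lambda_{H,i}$ positive. Indeed, if there is no such index, then $\lambda=0$ and $K=0$ on every branch. If, say, $\lambda_{G,i}>0=\lambda_{H,i}$, then (3.3) gives $G_i/H_i\to0$. Thus a cascade always starts at a pair with exactly one positive multiplier.

### 4.3 Comparison with interior paths

The first pass of Procedure L is an inverse barrier problem in the sense of Fiacco and McCormick [3]. Later passes arise because the barrier weights $\epsilon^2(\lambda+Bu)_i^+$ depend on the solution.

This dependence affects extrapolation along the path. For solvable sufficient linear complementarity problems, interior paths with products $\epsilon^2$ are analytic in $\epsilon$ at zero [12]. The problem in Theorem 5.1 has $N$ pairs and a unique smoothing path. If that path is a power series in $\epsilon^{1/D}$ for an integer $D$, then $D$ must be a multiple of $3^N$.

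## 5 Examples

In this section the members of each pair are variables of the problem, and there are no constraints $g$ or $h$. The MPCC-LICQ then holds at every feasible point.

### 5.1 A problem with $N$ levels

Consider the pairs $(x_i,y_i)$, $i=1,\dots,N$, and the objective

$$
q_N(x,y)=x_1+\sum_{i=2}^Ny_{i-1}x_i+\sum_{i=1}^N\Big(x_i^2+\frac12y_i^2\Big).
$$

Its Hessian consists of the blocks $\begin{pmatrix}1&1\\1&2\end{pmatrix}$ and two positive diagonal entries. Hence $q_N$ is strongly convex, and the origin is the unique solution of (P) and satisfies A1.

**Theorem 5.1** *For this problem, $(P_\epsilon)$ has a unique stationary point $(x^\circ,y^\circ)$, and its multipliers $\nu_i$ are positive. There is $c_0>0$, independent of $\epsilon$, such that all feasible points of $(P_\epsilon)$ satisfy*

$$
q_N(x,y)\ge q_N(x^\circ,y^\circ)+c_0\|y-y^\circ\|^2. \tag{5.1}
$$

*Moreover, $y_i^\circ\sim\epsilon^{1-3^{-i}}$ for $i=1,\dots,N$.*

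*Proof:* All partial derivatives of $q_N$ are positive when $x,y>0$. A stationary point therefore has $\nu>0$, and so it minimizes $q_N$ over the convex set $\{x,y>0\mid x_iy_i\ge\epsilon^2\text{ for all }i\}$. Strong convexity gives uniqueness and (5.1). Existence follows from coercivity.

Omit the superscript, and put $y_0=1$ and $x_{N+1}=0$. Stationarity gives

$$
x_i(y_{i-1}+2x_i)=y_i(y_i+x_{i+1}). \tag{5.2}
$$

If $x_{i+1}\le\epsilon<x_i$, then $y_i<\epsilon$, so the left side exceeds $2\epsilon^2$ and the right side is below $2\epsilon^2$. Backward induction therefore gives $x_i\le\epsilon\le y_i$ for all $i$. Multiplying (5.2) by $y_i$ yields

$$
y_i^2(y_i+x_{i+1})=\epsilon^2(y_{i-1}+2x_i).
$$

Suppose that $y_{i-1}\sim r_{i-1}$. Then the right side is asymptotic to $r_i^3$. The left side is at most $2y_i^3$, so $y_i/\epsilon\to\infty$, and the left side is asymptotic to $y_i^3$. Hence $y_i\sim r_i$, and induction from $y_0=r_0$ completes the proof. $\square$

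### 5.2 Local minimizers with prescribed exponents

Negative barrier weights can cancel the curvature of the objective to any order. The next lemma produces a valley of prescribed flatness, together with a linear form that vanishes to a prescribed order along it.

**Lemma 5.1** *Let $M\ge3$ and $J\ge1$ be integers, and put $n_0=M+J+2$. There are a positive definite quadratic form $A$ and a linear form $\pi$ in $u=(s,t,Y)\in\Re\times\Re\times\Re^{n_0}$, a vector $p\in\Re^{n_0}$, and an analytic curve $\bar u(s)=(s,t(s),Y(s))$ near $s=0$ with $Y(0)>0$, such that*

$$
W(u)=A(u)+\sum_{i=1}^{n_0}\frac{p_i}{Y_i}
$$

*satisfies*

$$
W(\bar u(s))=\tfrac32+s^M+O(s^{M+1}),\qquad \pi(\bar u(s))=s^J+O(s^{J+1}). \tag{5.3}
$$

*In addition, there is $c_1>0$ such that*

$$
W(\bar u(s)+e)\ge W(\bar u(s))+c_1\|e\|^2 \tag{5.4}
$$

*for all small $s$ and all small $e$ whose first component is zero.*

*Proof:* For a number $\delta>0$ to be fixed later, let

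$$
A(u)=s^2+\frac12t^2+\frac1{2\delta}\sum_{i=1}^{n_0}(Y_i-t-is)^2 .
$$

The stationarity conditions of $W$ with respect to $(t,Y)$ are

$$
Y_i=t+is+\frac{\delta p_i}{Y_i^2}\quad(i=1,\dots,n_0),\qquad t=\sum_i\frac{p_i}{Y_i^2}. \tag{5.5}
$$

At a solution, $W$ has the value

$$
V=s^2+\frac12t^2+\sum_i\Big(\frac{p_i}{Y_i}+\frac{\delta p_i^2}{2Y_i^4}\Big).
$$

These formulas also make sense for $\delta=0$. They then give the stationarity condition in $t$, and the corresponding value, of

$$
W_0(s,t)=s^2+\frac12t^2+\sum_i\frac{p_i}{t+is}.
$$

By solving a Vandermonde system, choose $p^\circ$ with $p_i^\circ=0$ for $i>M+1$ and

$$
\sum_i\frac{p_i^\circ}{1+i\omega}=\frac{1+\omega^M}{\sqrt{1+2\omega^2}}+O(\omega^{M+1}). \tag{5.6}
$$

In particular, $\sum_ip_i^\circ=1$. At $(s,p,\delta)=(0,p^\circ,0)$, system (5.5) has the solution $t=Y_i=1$. Its linearization there is $\dot Y_i=\dot t$, $\dot t=-2\dot t$, which has only the zero solution. Thus $t$, $Y$ and $V$ are analytic functions of $(s,p,\delta)$ near this point.

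Take first $(p,\delta)=(p^\circ,0)$, and put $\psi=(t^2+2s^2)^{1/2}$. By (5.6) with $\omega=s/t$,

$$
W_0=\frac12\psi^2+\frac1\psi+s^M\chi(s,t),
$$

where $\chi$ is analytic and $\chi(0,1)=1$. Stationarity in $t$ gives $\psi=1+O(s^M)$, and hence

$$
V=\tfrac32+s^M+O(s^{M+1}). \tag{5.7}
$$

Stationarity also gives $\partial V/\partial p_i=1/Y_i$ at these parameter values. With $\omega=s/t(s)=s+O(s^2)$, we have

$$
Y_i^{-1}=t^{-1}\sum_{l\ge0}(-i)^l\omega^l,\qquad Y_i^{-2}=t^{-2}\sum_{l\ge0}(l+1)(-i)^l\omega^l .
$$

Vandermonde determinants now show two facts about Taylor polynomials in $s$ at zero.

(a) Those of order $M$ of $Y_i^{-1}$, $1\le i\le M+1$, are linearly independent.

(b) Those of order $J$ of the $J+1$ functions $Y_i^{-2}$, $i>M+1$, are linearly independent.

Set $p_i=\delta$ for $i>M+1$. By (a) and the implicit function theorem, for small $\delta$ we can choose $p_1,\dots,p_{M+1}$ so that (5.7) still holds and $p\to p^\circ$ as $\delta\to0$. Let $\bar u(s)$ be the corresponding solution curve of (5.5).

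Property (b) persists for small $\delta$. For $i>M+1$, the linear form $Y_i-t-is$ equals $\delta^2Y_i^{-2}$ along the curve. If $\delta>0$, some linear combination $\pi$ of these forms therefore satisfies (5.3).

Finally, at $s=0$, the second derivative of $W$ in the direction $\dot s=0$, $\dot Y_i=\dot t+e_i$ is

$$
\dot t^{\,2}+\frac1\delta\sum_ie_i^2+2\sum_i\frac{p_i}{Y_i^3}(\dot t+e_i)^2 .
$$

As $\delta\to0$, the coefficient of $\dot t^{\,2}$ tends to $3$, and all coefficients other than $1/\delta$ stay bounded. The form is thus positive definite for small $\delta>0$. Fixing such a $\delta$, we obtain (5.4) from (5.5) and continuity of the Hessian. $\square$

**Theorem 5.2** *Let $a\in(8/9,1)$ be rational. There is a problem (P) with a strongly convex quadratic objective, linear $G$ and $H$, and no other constraints, whose unique solution $z^*=0$ satisfies A1 and which has the following property. For all small $\epsilon$, problem $(P_\epsilon)$ has a local minimizer $z^\epsilon$ such that $z^\epsilon\to0$ and $S_i(z^\epsilon)\asymp\epsilon^a$ for a fixed index $i\in\beta$.*

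*Proof:* Choose $N\ge2$ with $a<1-3^{-N-1}$, and choose positive integers $M,J$ with

$$
\frac MJ=\frac{11/9-3^{-N}-a}{a-8/9}.
$$

This ratio exceeds $2$, so $M\ge3$. Put

$$
\theta=(\epsilon^a/r_2)^{1/J},\qquad E=\epsilon^{2-a}r_N=\epsilon^{-a}r_{N+1}^3 .
$$

Then $\theta\to0$. Using the choice of $M/J$, together with $r_{N+1}=o(\epsilon^a)$ and $\epsilon^{2-a}=o(r_N)$, we find

$$
r_2\theta^J=\epsilon^a,\qquad r_2^2\theta^M=E,\qquad \epsilon^{2-a}=o(\sqrt E),\qquad \sqrt E=o(r_{N+1}). \tag{5.8}
$$

Take $A,\pi,p,W,\bar u$ from Lemma 5.1. The variables of the problem are $x,y\in\Re^N$, $u=(s,t,Y)$, $X\in\Re^{n_0}$, and $\xi,\eta\in\Re$. Its pairs are $(x_i,y_i)$, $(X_i,Y_i)$ and $(\xi,\eta)$, and its objective is

$$
f=q_N(x,y)+A(u)+y_1\,p^TX+\frac12\big(\eta-\pi(u)\big)^2+y_N\,\xi+\Lambda\big(\|X\|^2+\xi^2\big).
$$

The quadratic part is positive definite on $\{X=0,\ \xi=0\}$. It is therefore positive definite on the whole space for a sufficiently large $\Lambda$, which we fix. The linear part is $x_1$, so the origin is the unique solution and satisfies A1.

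The feasible set of $(P_\epsilon)$ is parametrized by $(y,u,\eta)$ with $y,Y,\eta>0$. Let $(x^\circ,y^\circ)$ be as in Theorem 5.1, and put $R=(\epsilon^2y_1^\circ)^{1/3}\sim r_2$. Introduce local coordinates $(\hat s,e)$, with $e=(e^1,e^2,e^3)$, by

$$
y=y^\circ+\sqrt E\,e^1,\qquad u=R\,\bar u(\theta\hat s)+\sqrt E\,e^2,\qquad \eta=\pi(u)+\sqrt E\,e^3,
$$

where the first component of $e^2$ is zero. Let $c_2=\min\{c_0,c_1,1/2\}$, and consider the compact set

$$
\mathcal K=\{(\hat s,e)\mid 1/3\le\hat s\le3,\ \ c_2\|e\|^2\le3\}.
$$

By (5.3) and (5.8), uniformly on $\mathcal K$,

$$
y_i\sim r_i,\qquad Y_i\asymp r_2,\qquad \eta\sim\epsilon^a\hat s^J,\qquad \|X\|+\xi=O(\epsilon^{2-a})=o(\sqrt E). \tag{5.9}
$$

In particular, $\mathcal K$ corresponds to feasible points that tend to the origin.

By (5.9), the term with $\Lambda$ is $o(E)$. Replacing $y_1$ and $y_N$ by $y_1^\circ$ and $y_N^\circ$ in the terms $y_1p^TX$ and $y_N\xi$ also changes $f$ by $o(E)$. Moreover,

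$$
A(u)+y_1^\circ\,p^TX=R^2\,W(u/R),\qquad y_N^\circ\,\xi=E\big(\hat s^{-J}+o(1)\big).
$$

Define

$$
\hat f=\frac1E\Big(f-q_N(x^\circ,y^\circ)-\frac32R^2\Big).
$$

From (5.1), (5.3), (5.4) and (5.8), we obtain, uniformly on $\mathcal K$,

$$
\hat f(\hat s,e)\ge\hat s^M+\hat s^{-J}+c_2\|e\|^2+o(1),\qquad \hat f(1,0)=2+o(1).
$$

On the boundary of $\mathcal K$, the lower bound is at least $3+o(1)$. For small $\epsilon$, the minimum over $\mathcal K$ is therefore attained in the interior. It gives a local minimizer of $(P_\epsilon)$, and (5.9) shows that $\max\{\xi,\eta\}=\eta\asymp\epsilon^a$ there. $\square$

**Remark 5.1** These local minimizers are stationary and satisfy the weak second-order necessary condition used in [4, 8]. That condition therefore cannot replace A2 in Theorem 3.1.

## 6 Conclusions

We have described how asymptotically weak nondegeneracy fails for $C^3$ data at a B-stationary point satisfying the MPCC-LICQ and the SSOSC. When the smoothing multipliers are bounded below, the only exponents besides $1$ are $1-3^{-j}$. On each branch, a finite convex recursion then gives all terms above order $\epsilon$ and the critical exponent for identification. For general stationary points, the gap $(2/3,8/9)$ remains, and every rational number in the later gaps is attained by local minimizers.

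The proof of the expansion uses both the coordinates supplied by the MPCC-LICQ and the positive definiteness supplied by the SSOSC. We have not determined the possible exponents when either assumption is weakened, or for smoothing functions whose zero sets are not hyperbolas.
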